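\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Monotone schemes on adapted grids]{The optimal order of monotone schemes on adapted grids for subelliptic Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many nodes a monotone scheme needs to reach truncation error $k^2$ when the grid may be adapted to the equation. The diffusions are uniformly elliptic along a bracket generating distribution, and the drifts lie in the span of the distribution and its first brackets. Near a regular point, and on bounded domains in Carnot groups, the answer is $k^{-q}$ up to constants, where
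\[q=d_1+\sum_{j\ge2}\frac{4j}{3j-2}\,d_j\]
and $d_j$ is the number of new directions given by brackets of length $j$. For stencils of length $O(k)$, as used by semi-Lagrangian schemes, $4j/(3j-2)$ is replaced by $3j/(2j-1)$. The lower bounds hold for arbitrary point sets and non-negative weights. They are attained on grids cut out by branched hypersurfaces.
\end{abstract}

\maketitle

\section{Introduction}
We study the accuracy that monotone schemes can achieve for the degenerate Hamilton-Jacobi-Bellman equation
\begin{equation}\label{E}
u_t-\inf_{\alpha\in\mathcal A}\big\{L^\alpha[u]+c^\alpha u+f^\alpha\big\}=0\qquad\text{in}\quad(0,T]\times\Omega,
\end{equation}
where $\Omega\subset\R^N$ is bounded and open. The linear interpolation semi-Lagrangian (LISL) scheme of Debrabant and Jakobsen \cite{DJ13,DJ14} has a first order truncation error and may be used on unstructured grids. One can therefore hope to gain accuracy by fitting the grid to the equation. If the directions of diffusion are tangent to a foliation, the nodes can be placed on its leaves. We treat the opposite case, in which these directions satisfy H\"ormander's condition, and show that the possible gain is determined by their Lie brackets.

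Let $H^1$ be a smooth distribution on a neighbourhood $O$ of $\overline\Omega$, and let $H^{j+1}=H^j+[H^1,H^j]$. Our first assumption is:
\begin{enumerate}
\item[(H1)] The dimensions $N_j=\dim H^j(x)$ are constant in $O$, and $r=N_1<\dots<N_s=N$ for some $s\ge2$. Each $H^j(x)$ is a graph over the first $N_j$ coordinates.
\end{enumerate}
After a linear change of variables, (H1) holds near every regular point of a proper bracket generating distribution. Such points form an open dense set. On a Carnot group of step $s\geq 2$ in exponential coordinates, (H1) holds with $O=\R^N$.

Put $N_0=0$, $d_j=N_j-N_{j-1}$, and give the index $i$ the \emph{weight} $w_i=j$ if $N_{j-1}<i\le N_j$. Let $Y_i$ be the unique section of $H^{w_i}$ of the form
\[Y_i=\partial_i+\sum_{l:\,w_l>w_i}b_{il}(x)\partial_l .\]
Indices $a,b,c$ always run from $1$ to $r$. Our second assumption is:
\begin{enumerate}
\item[(H2)] $L^\alpha=\sum_{a,b}A^\alpha_{ab}(t,x)Y_aY_b+\sum_a\beta^\alpha_a(t,x)Y_a$, and there is $\Lambda$ such that $|A^\alpha|+|\beta^\alpha|\le\Lambda$ and $A^\alpha\eta\cdot\eta\ge|\eta|^2/\Lambda$ for all $\alpha$ and all $\eta\in\R^r$.
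\end{enumerate}
No regularity of $A^\alpha,\beta^\alpha$ is needed. The matrix $A^\alpha$ may be non-symmetric, so any bounded drift in $H^2$ is allowed. We denote its symmetric part by $\bar A^\alpha$.

The main result is Theorem \ref{main}. It gives, up to constants, the least number of nodes for every small truncation error $k^2$ and every stencil length $R\ge k$.

\section{Monotone schemes on unstructured grids}
Fix a non-empty open set $\Omega_0\Subset\Omega$. A \emph{grid} is any finite set $X\subset\R^N$ that meets $\Omega_0$. Nodes outside $\Omega$ carry boundary values. At the nodes $x\in X\cap\Omega$ we approximate $L^\alpha$ by
\begin{equation}\label{S}
S^\alpha[\phi](t,x)=\sum_{y\in X}\omega^\alpha(t,x,y)\big(\phi(y)-\phi(x)\big).
\end{equation}
For $0<k\le R\le\infty$ we call this a \emph{$(k,R)$-scheme} if, for all $\alpha$, $t$ and $x\in X\cap\Omega$,
\begin{enumerate}
\item[(S1)] $\omega^\alpha(t,x,y)\ge0$, and $\omega^\alpha(t,x,y)=0$ when $|y-x|>R$;
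\item[(S2)] $|S^\alpha[\phi]-L^\alpha[\phi]|\le k^2\|\phi\|$ for all smooth $\phi$ on $\R^N$, where
$\|\phi\|=|D\phi|_0+\dots+|D^4\phi|_0$ and $|\cdot|_0$ is the supremum norm.
\end{enumerate}
A grid with $n$ nodes has mean mesh size $\Delta x=n^{-1/N}$. A family of schemes has \emph{order} $p$ if $k^2=O(\Delta x^p)$.

Jumps longer than $1$ are of no use. Indeed, test (S2) with a non-negative function that vanishes near $x$ and equals $|y-x|$ for $|y-x|\ge1$. This gives $\sum_{|y-x|>1}\omega|y-x|\le Ck^2$, so deleting these jumps leaves a $(Ck,1)$-scheme.

When $R\le1$, a cut-off allows us to test (S2) with polynomials. Write $\Delta\psi=\psi(y)-\psi(x)$ and $\nabla\psi=(Y_1\psi,\dots,Y_r\psi)$. For polynomials $\varphi,\psi$ with bounded degrees and coefficients we find
\begin{equation}\label{mom}
\begin{gathered}
\sum\omega\,\Delta\psi=L[\psi]+O(k^2),\qquad \sum\omega|y-x|^4\le Ck^2,\\
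\sum\omega\,\Delta\varphi\,\Delta\psi=2\bar A\nabla\varphi\cdot\nabla\psi+O(k^2).
\end{gathered}
\end{equation}

\section{Examples and earlier results}
\begin{enumerate}
\item The LISL approximation \cite{DJ13,DJ14} is
\begin{equation}\label{LISL}
\sum_{i=1}^M\frac{\mathcal I\phi(x+y_i^+)-2\phi(x)+\mathcal I\phi(x+y_i^-)}{2h^2},\qquad |y_i^\pm|\le Ch,
\end{equation}
where $M$ is fixed and $\mathcal I$ is linear or multi-linear interpolation. Under moment conditions on $y_i^\pm$, its truncation error on a quasi-uniform grid is $O(h^2+\Delta x^2/h^2)$. This gives a $(k,Ck)$-scheme with $O(k^{-2N})$ nodes, that is, order $1$.

\item The interpolation schemes of Finlay and Oberman \cite{FO} have order $1$ on uniform grids and $2/3$ on general point clouds.

\item Achdou and Tchou \cite{AT} discretize the Kohn Laplacian on a lattice adapted to the Heisenberg group; see also \cite{ACD}. The spacings are of size $k,k,k^2$, so there are $O(k^{-4})$ nodes. This is the closest earlier construction, and our upper bound for $s=2$ uses the same spacings. A dilated lattice in a Carnot group of higher step has spacing $k^j$ in the directions of weight $j$.

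\item The obstructions found by Motzkin and Wasow \cite{MW}, Kocan \cite{Ko}, Bonnans and Zidani \cite{BZ}, and Reisinger \cite{Re} concern the stencil needed for a given diffusion matrix on a Cartesian grid. Such arguments at a single node do not limit what an adapted grid can do, since near one node the grid can be aligned with the diffusion.
\end{enumerate}

\section{The optimal order of accuracy}
The best spacing in the directions of weight $j$ turns out to be $\rho_j$, where
\begin{equation}\label{rho}
\rho_1=k,\qquad \rho_j=\min\Big\{k^{\frac{4j}{3j-2}},\ (k^2R)^{\frac j{2j-1}}\Big\}\quad\text{for }j\ge2 .
\end{equation}
Thus $\rho_2=k^2$, and the spacing \emph{increases} again for $j>2$.

\begin{theorem}\label{main}
Assume that (H1) and (H2) hold. There are $C,k_0>0$, depending only on $H^1,\Omega,\Omega_0,\Lambda$, such that the following is true for $0<k\le k_0$ and $k\le R\le\infty$.
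\smallskip

\noindent(a) Every $(k,R)$-scheme has at least $C^{-1}\prod_{j=1}^s\rho_j^{-d_j}$ nodes. For this it is enough that (S1) and (S2) hold for one $\alpha$ and one $t$.
\smallskip

\noindent(b) There is a $(k,R)$-scheme with at most $C\prod_{j=1}^s\rho_j^{-d_j}$ nodes. Its stencils have at most $C$ points, which do not depend on $\alpha$ or $t$, and $\sum_y\omega^\alpha(t,x,y)\le Ck^{-2}$.
\end{theorem}

Part (a) is proved in Section \ref{sec:low}, and part (b) in Sections \ref{sec:grid} and \ref{sec:scheme}. To express the result in terms of orders, let
\[q=d_1+\sum_{j=2}^s\frac{4j}{3j-2}\,d_j,\qquad \bar q=d_1+\sum_{j=2}^s\frac{3j}{2j-1}\,d_j .\]

\begin{corollary}
Assume that (H1) and (H2) hold.
\smallskip

\noindent(a) The highest order of a monotone scheme \eqref{S} is $2N/q$. It is attainable if and only if $R$ is at least a constant multiple of $k^{2s/(3s-2)}$.
\smallskip

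\noindent(b) The highest order with $R=O(k)$ is $2N/\bar q$. No scheme \eqref{LISL} exceeds this order on subdivisions whose cells have diameter at most $h$, whatever their shape.
\end{corollary}

\begin{proof}
Only the last claim does not follow by inserting \eqref{rho} in Theorem \ref{main}. The stencil of \eqref{LISL} has length $O(h)$, and its weights add up to at most $M/h^2$. If (S2) holds with $k$ small, then \eqref{mom} gives
\[C^{-1}\le\Big(\sum\omega|y-x|^2\Big)^2\le\Big(\sum\omega\Big)\Big(\sum\omega|y-x|^4\Big)\le Ck^2/h^2,\]
the sums being over $|y-x|\le1$. Hence $h=O(k)$.
\end{proof}

Some values are listed in Table \ref{tab}. For instance, the Engel operator $\partial_1^2+(\partial_2+x_1\partial_3+x_3\partial_4)^2$ admits monotone approximations of order $7/5$ and of no higher order. Under (H1) and (H2), \emph{first order can always be beaten} and \emph{second order is never reached}. For $s\ge3$ the best schemes need stencils much longer than the semi-Lagrangian length $k$.

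\begin{table}[ht]
\begin{tabular}{l|c|c|c}
structure&$(d_1,\dots,d_s)$&any stencil&$R=O(k)$\\\hline
Heisenberg&$(2,1)$&$3/2$&$3/2$\\
Engel&$(2,1,1)$&$7/5$&$40/29$\\
Cartan&$(2,1,2)$&$35/26$&$25/19$\\
Goursat, limit $N\to\infty$&$(2,1,\dots,1)$&$3/2$&$4/3$
\end{tabular}
\medskip
\caption{Highest order of monotone schemes on adapted grids}\label{tab}
\end{table}

\begin{remark}
Let $c^\alpha$ be bounded. The explicit Euler method built on Theorem \ref{main}(b) is monotone when $\Delta t\le k^2/C$, as for the LISL scheme. With exact initial and boundary values, the discrete maximum principle then gives the error bound $Ctk^2$ for smooth solutions of \eqref{E}. Conversely, suppose that the explicit Euler method built on \eqref{S} has error at most $tk^2\|\phi\|$ for the solution $u=\phi$ of $u_t=L^\alpha[u]-L^\alpha[\phi]$, for every $\phi$. Then its first step gives (S2). So Theorem \ref{main} also determines the best error bound of this form.
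\end{remark}

\begin{remark}
As in \cite[Theorem 4.1(b)]{DJ14}, order refers to the truncation error. We do not exclude that cancellations make the error at a fixed time smaller, and we make no claim about rates for non-smooth solutions. Drifts outside $H^2$, as in kinetic equations, are not covered.
\end{remark}

\section{Length scales and privileged coordinates}
The numbers $\rho_j$ are independent of $R$ for $R\ge1$. They change by bounded factors when $k$ and $R$ do. We may therefore assume $R\le1$. From now on $k$ is small, and $o(\cdot)$ refers to $k\to0$, uniformly in $R$ and in the base points. We fix open sets $\Omega\Subset\Omega_1\Subset\Omega_2\Subset O$.

For $k\le\ell\le1$ define
\[\lambda(\ell)=\min\{k^{2/3}\ell^{1/3},R\},\qquad E(\ell)=k\sqrt{\ell\lambda(\ell)} .\]
Then $E(\ell)/\ell$ is decreasing and $E(\ell)/\sqrt\ell$ is non-decreasing. Let $\ell_j=\rho_j^{1/j}$, so that $\ell_1=\ell_2=k$. For $j\ge2$, \eqref{rho} says that $\ell_j^j=E(\ell_j)$, and we put $\lambda_j=\lambda(\ell_j)$ and $\theta_j=\ell_j^{j-1}$. For $j\ge2$ the sequences $\ell_j,\lambda_j,\rho_j$ are non-decreasing, and
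\begin{equation}\label{sc1}
k^2\le k\lambda_j\le\lambda_j^2\le\rho_j\le k,\qquad E(1)\le\theta_j=\frac{\rho_j}{\ell_j}=\frac{k^2\lambda_j}{\rho_j}\le k .
\end{equation}
Moreover $\rho_s\le\ell_s^{1/2}E(1)$, $\lambda_s\le k^{2/3}$, $\theta_j=k(\lambda_j/\ell_j)^{1/2}$, and $\ell_j\ge k^{3/5}$ for $j\geq3$. Hence
\begin{equation}\label{sc2}
\ell_s=o(1),\quad\rho_s=o(E(1)),\qquad\text{and}\qquad \lambda_s=o(\ell_j),\quad\theta_j=o(k)\quad\text{for }j\ge3 .
\end{equation}

We say that a smooth function $f$ \emph{vanishes to order $m$} at $p$ if $Y_{i_1}\cdots Y_{i_n}f(p)=0$ whenever $n\ge0$ and $w_{i_1}+\dots+w_{i_n}<m$. The following coordinates are due to Bella\"iche \cite{Be}. We recall the construction because we need their triangular form.

\begin{lemma}\label{priv}
For $p\in\overline\Omega_2$ there are polynomials $\xi^p_1,\dots,\xi^p_N$, of bounded degree and with coefficients smooth in $p$, such that $\xi^p_i$ vanishes to order $w_i$ at $p$ and $\xi_i^p(y)-y_i$ depends only on the $y_l$ with $w_l<w_i$. If $f$ vanishes to order $m$ at $p$, then its Taylor expansion in $\xi=\xi^p$ contains only monomials $\xi^\gamma$ with $w\cdot\gamma\ge m$.
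\end{lemma}

\begin{proof}
Define affine coordinates by $y-p=\sum\eta_iY_i(p)$, and let $Y^\gamma=Y_1^{\gamma_1}\cdots Y_N^{\gamma_N}$. For $|\gamma|\le|\gamma'|$ we have $Y^\gamma\eta^{\gamma'}(p)=\gamma!\,\delta_{\gamma\gamma'}$. By this triangularity there is a unique combination $P_i$ of the monomials $\eta^{\gamma}$ with $w\cdot\gamma<w_i$ such that $Y^\gamma(\eta_i-P_i)(p)=0$ for all these $\gamma$. It has no affine part. Set $\xi_i=\eta_i-P_i$.

Since $[H^j,H^m]\subset H^{j+m}$, any product of the $Y_l$ is a combination, with smooth coefficients, of operators $Y^\gamma$ of no greater total weight. So $\xi_i$ vanishes to order $w_i$, and smooth multiples of $\xi^\gamma$ vanish to order $w\cdot\gamma$. If $f$ vanishes to order $m$, then so does the part of its Taylor expansion with $w\cdot\gamma<m$. This part is zero by the same triangularity, applied to $\xi$.
\end{proof}

The map $\xi^p$ is a polynomial bijection of $\R^N$ with polynomial inverse and Jacobian determinant $1$. We also use the ball-box theorem \cite{NSW,Be}, in the version that is uniform near regular points \cite[Chapter 2]{Je}.

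\begin{proposition}\label{bb}
There is $C_1$ such that the following holds for $p\in\overline\Omega$ and all sufficiently small $\ell$. If $|\xi_i^p(y)|\le\ell^{w_i}$ for all $i$, then there is a Lipschitz path $\Gamma:[0,1]\to O$ from $y$ to $p$ with
\[\dot\Gamma=\ell\sum_a\eta_a(t)Y_a(\Gamma),\qquad|\eta(t)|\le C_1,\qquad|\xi^p_i(\Gamma(t))|\le C_1\ell^{w_i}.\]
\end{proposition}

\section{A lower bound for the number of nodes}\label{sec:low}
Fix a $(k,R)$-scheme, one $\alpha$ and one time, and drop the last two from the notation. We will show that the nodes follow any path of length $\ell$ tangent to $H^1$ with a transversal error of size $E(\ell)$. Such paths reach a distance $\ell^j$ in the directions of weight $j$, and this exceeds the error as long as $\ell>\ell_j$.

The first step is to tilt the weights so that they approximate a first order operator. This is a discrete, quantitative form of the idea behind Bony's propagation of maxima \cite{Bo} and the support theorem of Stroock and Varadhan \cite{SV}.

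\begin{lemma}\label{tilt}
Let $x\in X\cap\Omega$, $|\eta|\le C_1$, $k\le\ell\le1$ and $\kappa=(k/\ell)^{1/3}$. There are weights $\tilde\omega(y)\ge0$ on $X$ such that, for polynomials $\psi$ with bounded degrees and coefficients,
\begin{align*}
\Big|\sum\tilde\omega\,\Delta\psi-\ell\,\eta\cdot\nabla\psi(x)\Big|&\le C\kappa\big(\ell|\nabla\psi(x)|+\ell^2|L[\psi](x)|\big)+CE(\ell),\\
\sum\tilde\omega\,(\Delta\psi)^2&\le C\kappa\ell^2|\nabla\psi(x)|^2+CE(\ell)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\lambda=\lambda(\ell)$, and note that $\lambda\le\kappa\ell$ and $\ell k^2\le E(\ell)$. Let $\varphi$ be the affine function of $y_1,\dots,y_r$ with $\varphi(x)=0$ and $\nabla\varphi=(2\bar A(x))^{-1}\eta$. Then $|\varphi(y)|\le C_0|y-x|$ with $C_0=\Lambda C_1$. Let $\bar\varphi$ be the truncation of $\varphi$ to $[-C_0\lambda,C_0\lambda]$, and set
\[\tilde\omega(y)=\ell\big(C_0\lambda+\bar\varphi(y)\big)\,\omega(x,y).\]
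By \eqref{mom}, $\sum\tilde\omega(\Delta\psi)^2\le C\ell\lambda(|\nabla\psi|^2+k^2)$, which gives the second estimate. Also by \eqref{mom},
\[\sum\tilde\omega\,\Delta\psi=\ell\,\eta\cdot\nabla\psi+C_0\ell\lambda L[\psi]+O(\ell k^2)+\ell\sum\omega\,(\bar\varphi-\varphi)\Delta\psi .\]
If $\lambda=R$, the last sum is zero. Otherwise $\lambda^3=k^2\ell$. Using $|\bar\varphi-\varphi|\le C|y-x|^2/\lambda$ and the Cauchy-Schwarz inequality, we then bound the last term by
\[C\frac{\ell k}\lambda\big(|\nabla\psi|+k\big)=C\kappa\ell|\nabla\psi|+CE(\ell).\qedhere\]
\end{proof}

\begin{proposition}\label{dense}
There are $\delta_0,C>0$ such that, if $x_0\in X\cap\Omega_0$ and $|p-x_0|\le\delta_0$, then some node $x$ satisfies $|\xi_i^p(x)|\le C\rho_{w_i}$ for all $i$.
\end{proposition}

\begin{proof}
Write $\xi=\xi^p$. We fix a small $\ell_0>0$, then a large $K$, and finally take $k$ small. Constants $C$ do not depend on $K$. At a scale $\ell\in[Kk,\ell_0]$ we call the index $i$ \emph{active} if $\ell\ge K\ell_{w_i}$, and \emph{frozen} otherwise. Indices of weight $1$ and $2$ are always active. Put
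\[h_i=\max\{\ell^{w_i},KE(\ell)\}.\]
The monotonicity properties of $E$ and the identity $\ell_j^j=E(\ell_j)$ give
\begin{equation}\label{hi}
h_i=\ell^{w_i}\ \text{ if $i$ is active},\qquad h_i\le C_K(\ell/\ell_{w_i})^{1/2}\rho_{w_i}\ \text{ if $i$ is frozen}.
\end{equation}

\emph{Claim.} Let $x$ be a node with $|\xi_i(x)|\le\ell^{w_i}$ for active $i$ and $|\xi_i(x)|\le E(1)$ for frozen $i$. Then there is a node $x'$ with $|\xi_i(x')|\le(\ell/2)^{w_i}$ for active $i$ and $|\xi_i(x')-\xi_i(x)|\le h_i$ for frozen $i$.

To prove the claim, let $\sigma_i=\xi_i(x)$ for frozen $i$ and $\sigma_i=0$ for active $i$. Let $\Gamma$ be the path of Proposition \ref{bb} from the point with coordinates $\xi(x)-\sigma$ to $p$. Define
\[z_i(t,y)=\frac{\xi_i(y)-\sigma_i-\xi_i(\Gamma(t))}{h_i},\qquad\mu(t)=\min_{y\in X}|z(t,y)|^2 .\]
The function $\mu$ is Lipschitz and $\mu(0)=0$. Consider $t$ such that $\mu(t)\le1$, $\mu'(t)$ exists, and the equation for $\dot\Gamma$ holds. Let $\bar x$ be a minimizing node and $z=z(t,\bar x)$. Then
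\begin{equation}\label{der}
\mu'(t)=-2\sum_i\frac{z_i}{h_i}\,\ell\,\eta\cdot\nabla\xi_i(\Gamma).
\end{equation}
Since $|\xi(\bar x)|\le C\ell_0+o(1)$, we have $\bar x\in\Omega$ when $\ell_0$ and $\delta_0$ are small.

Split $\xi(\bar x)-\xi(\Gamma)=\pi+\pi'$, where $\pi_l=h_lz_l$ if $h_l=\ell^{w_l}$ and $\pi_l=0$ otherwise. Then $|\pi'|\le KE(\ell)|z|+NE(1)$. Because $\ell E(1)\le E(\ell)$,
\[\ell|\pi'|\le h_i\big(|z|+N/K\big)\qquad\text{for every }i.\]
Let $f$ be $Y_a\xi_i$ or $Y_aY_b\xi_i$. It vanishes to order $m=w_i-1$ or $m=w_i-2$ at $p$. By Lemma \ref{priv}, $|f|\le C\ell^m$ and $|\partial f/\partial\xi_l|\le C\ell^{m-w_l}$ on the box where $|\xi_l|\le(C_1+1)\ell^{w_l}$ for all $l$. As $f$ is also Lipschitz near $p$, we get $|f(\bar x)-f(\Gamma)|\le C\ell^m|z|+C|\pi'|$. Therefore
\begin{gather*}
\ell|\nabla\xi_i(\bar x)-\nabla\xi_i(\Gamma)|\le Ch_i\big(|z|+1/K\big),\\
\ell|\nabla\xi_i(\bar x)|+\ell^2|L[\xi_i](\bar x)|\le Ch_i .
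\end{gather*}

Now apply Lemma \ref{tilt} at $\bar x$ with $\eta=\eta(t)$ and $\psi=\xi_i$. Here $\kappa\le K^{-1/3}$ and $E(\ell)\le h_i/K$. By minimality of $\bar x$ and \eqref{der},
\begin{align*}
0&\le\sum_y\tilde\omega(y)\big(|z(t,y)|^2-|z|^2\big)
=\sum_i\Big(\frac{2z_i}{h_i}\sum\tilde\omega\,\Delta\xi_i+\frac1{h_i^2}\sum\tilde\omega\,(\Delta\xi_i)^2\Big)\\
&\le-\mu'(t)+C\mu(t)+CK^{-1/3}.
\end{align*}
For large $K$, Gronwall's inequality gives $\mu\le4^{-s}$ on $[0,1]$. Since $\xi(\Gamma(1))=0$, a minimizing node at $t=1$ proves the claim.

We use the claim for $\ell=\ell_0,\ell_0/2,\dots$ as long as $\ell\ge Kk$, starting from $x_0$. At the first step all indices are active, and the hypothesis holds if $\delta_0$ is small. When $i$ becomes frozen, $|\xi_i|\le K^{w_i}\rho_{w_i}$. By \eqref{hi}, all later changes of $\xi_i$ add up to at most $C_K\rho_{w_i}$. Since $\rho_s=o(E(1))$, the hypothesis on frozen indices holds at every step. Indices that are active at the last step end with $|\xi_i|\le(Kk)^{w_i}\le K^{w_i}\rho_{w_i}$.
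\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
The matrix $J(p)=D\xi^p(p)$ is smooth in $p$ and has determinant $1$. If $p$ and $x$ are as in Proposition \ref{dense}, then $|x-p|\le Ck$, so $\xi^p(x)=J(x)(x-p)+O(k^2)$. Since $k^2\le\rho_j$, the point $p$ belongs to
\[\big\{y:\ |(J(x)(x-y))_i|\le C\rho_{w_i}\text{ for all }i\big\}.\]
This set depends only on the node $x$ and has volume $C\prod_j\rho_j^{d_j}$. These sets cover a ball of radius $\delta_0$, and the bound follows.
\end{proof}

\section{An optimal grid}\label{sec:grid}
For each index $i$ of weight $j\ge3$ we will place the nodes on hypersurfaces that are nearly tangent to $H^1$ and have spacing $\rho_j$. Level sets of $\xi_i^p$ serve this purpose on patches of size $\ell_j$. However, (S2) is required at every node, so the hypersurfaces must continue from one patch to the next. We achieve this by letting them branch. Branched surfaces nearly tangent to a plane field are familiar in contact topology, see e.\,g.\ \cite{CGH}.

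For $j\ge3$ define
\[z^{p,j}_l=\xi_l^p\big/\ell_j^{\min\{w_l,j-1\}},\qquad \mathcal B_j(p)=\{y:\ z^{p,j}(y)\in[-1,1]^N\}.\]

\begin{lemma}\label{sheets}
Let $j=w_i\ge3$. There is a set $\Sigma_i\subset\Omega_1$, with a label attached to each of its points, such that for every $x\in\Omega_1$ there is a function
\[F_i=\xi_i^x/\rho_j+g_i(z^{x,j})\quad\text{on }\mathcal B_j(x),\qquad\|g_i\|_{C^2([-1,1]^N)}\le C,\]
and the following statements hold.
\smallskip

\noindent(a) If $y\in\mathcal B_j(x)\cap\Omega_1$ and $F_i(y)\in\Z$, then $y\in\Sigma_i$.
\smallskip

\noindent(b) If $x\in\Sigma_i$, then $F_i=0$ at all points of $\Sigma_i\cap\mathcal B_j(x)$ with the same label as $x$. In particular $g_i(0)=0$.
\smallskip

\noindent(c) At most $C$ labels occur in $\Sigma_i\cap\mathcal B_j(x)\cap\{|\xi_i^x|\le\rho_j\}$.
\end{lemma}

\begin{proof}
Write $\ell=\ell_j$, $\tilde w_l=\min\{w_l,j-1\}$ and $\zeta_p=\xi_i^p/\rho_j$.

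\emph{1. Patches.} We use the scaling argument of \cite{NSW}. If $m\le j-1$, then $w\cdot\gamma\ge m$ implies $\tilde w\cdot\gamma\ge m$. Suppose $f=Y_l\xi^p_{l'}$ vanishes to order $m\le j-1$ at $p$. By Lemma \ref{priv}, $\delta^{-m}f$ is then bounded with all its derivatives on bounded sets of the coordinates $(\xi_n^p/\delta^{\tilde w_n})_n$, uniformly in $p$ and small $\delta$. Taking $m=\tilde w_{l'}-\tilde w_l$ shows that the fields $\delta^{\tilde w_l}Y_l$ have uniformly smooth coefficients in these coordinates. The coefficient matrix is triangular with unit diagonal, so its inverse is uniformly smooth as well.

Let $d(p,y)$ be the infimum of all $\delta$ for which $p$ and $y$ are joined in unit time by a path with velocity $\sum_l\eta_l(t)\delta^{\tilde w_l}Y_l$, $|\eta_l|\le1$. This is a metric, and we denote its balls by $B$. The bounds on the coefficient matrix and its inverse give
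\[B(p,\delta/C_2)\subset\{|\xi^p_l|\le\delta^{\tilde w_l}\text{ for all }l\}\subset B(p,C_2\delta).\]
In particular the volume of $B(p,\delta)$ is comparable to $\delta^{\sum\tilde w_l}$.

Call a function \emph{tame} if its first and second derivatives along the fields $Z_l=\ell^{\tilde w_l}Y_l$ are uniformly bounded. Within distance $O(\ell)$ of $p$, this means that its first and second derivatives in $z^{p,j}$ are uniformly bounded. We claim that $\zeta_p-\zeta_{p'}$ is tame within distance $O(\ell)$ of both $p$ and $p'$. If $w_l<j$, then $Z_l\zeta_p=\ell^{w_l-j}Y_l\xi_i^p$ is uniformly smooth by the above with $m=j-w_l$, and so is $Z_l\zeta_{p'}$. If $w_l\ge j$, then $Y_l\xi_i^p=\delta_{il}=Y_l\xi_i^{p'}$ by the triangular form. This proves the claim.

Take a maximal $\ell/C_2$-separated set $\{p_\nu\}$ in $\Omega_2$. Let $\chi\ge0$ be smooth, equal to $1$ on $[-1,1]^N$, and supported in $[-2,2]^N$. Dividing the functions $\chi(z^{p_\nu,j})$ by their sum gives a partition of unity $\{\chi_\nu\}$ on $\Omega_2$. The set $I(x)=\{\nu:d(p_\nu,x)\le3C_2\ell\}$ contains every $\nu$ with $\chi_\nu\not\equiv0$ on $\mathcal B_j(x)$. By the volume estimate it has at most $C$ elements, so the $\chi_\nu$ are tame. Put $\zeta_\nu=\zeta_{p_\nu}$ and $c_{\nu\nu'}=(\zeta_\nu-\zeta_{\nu'})(p_\nu)$. By tameness,
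\begin{equation}\label{osc}
|\zeta_\nu(x)-\zeta_{\nu'}(x)-c_{\nu\nu'}|\le C_3\qquad\text{for }\nu,\nu'\in I(x).
\end{equation}

\emph{2. The set $\Sigma_i$.} Let $C_4=3C_3+2$. Call a family of integers $(m_\nu)_{\nu\in I}$ \emph{admissible} if
\[|m_\nu-m_{\nu'}-c_{\nu\nu'}|\le C_4\qquad\text{for all }\nu,\nu'\in I.\]
Let $\Sigma_i$ consist of those $y\in\Omega_1$ for which some admissible family, indexed by $\{\nu:\chi_\nu(y)>0\}$, satisfies
\[\sum_\nu\chi_\nu(y)\big(\zeta_\nu(y)-m_\nu\big)=0 .\]
We choose one such family, together with its index set, as the label of $y$.

\emph{3. Continuation.} Let $x\in\Sigma_i$ have label $(m_\nu)$, and put $\tau_\nu=m_\nu-\zeta_\nu(x)$. By \eqref{osc}, the smallest interval containing the $\tau_\nu$ has length at most $C_3+C_4$. It contains $0$, which is a convex combination of the $\tau_\nu$. Let $\tau$ be its midpoint. For the remaining $\nu\in I(x)$ choose integers $m_\nu$ with $|\tau_\nu-\tau|\le1/2$. A pair involving a new index then satisfies
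\[|m_\nu-m_{\nu'}-c_{\nu\nu'}|\le\tfrac12(C_3+C_4)+1+C_3=C_4 .\]
So the extended family is admissible, with the same constant. If $x\notin\Sigma_i$, we treat all indices as new and take $\tau=0$. In both cases $|\tau_\nu|\le C$, and we set
\[F_i=\sum_{\nu\in I(x)}\chi_\nu(\zeta_\nu-m_\nu)=\zeta_x+\sum_{\nu\in I(x)}\chi_\nu(\zeta_\nu-\zeta_x-m_\nu).\]
Each function $\zeta_\nu-\zeta_x-m_\nu$ is tame and equals $-\tau_\nu$ at $x$. This gives the bound on $g_i$.

Admissibility is preserved by restriction and by adding a common integer, which proves (a). Part (b) holds by the definition of labels. For $y$ as in (c), the index set of its label lies in $I(x)$, and the integers of the label are $\zeta_\nu(y)+O(1)$. By tameness of $\zeta_\nu-\zeta_x$ and $|\zeta_x(y)|\le1$, they are $\zeta_\nu(x)+O(1)$. This proves (c).
\end{proof}

The grid is
\[X=\big\{x\in\Omega_1:\ x_i\in\rho_{w_i}\Z\ \text{ if }w_i\le2,\quad x\in\Sigma_i\ \text{ if }w_i\ge3\big\}.\]

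\begin{proposition}\label{count}
The set $X$ meets $\Omega_0$ and has at most $C\prod_j\rho_j^{-d_j}$ points.
\end{proposition}

\begin{proof}
Take $x$ in a fixed ball compactly contained in $\Omega_0$, with $x_i\in\rho_{w_i}\Z$ for $w_i\le2$. Consider the points with $\xi_i^x=0$ for $w_i\le2$ and $|\xi_i^x|\le C\rho_{w_i}$ for $w_i\ge3$, where $C$ bounds the functions $g_i$. By \eqref{sc1} and \eqref{sc2} they lie in every $\mathcal B_j(x)$. Brouwer's theorem gives such a point with $\xi^x_i=-\rho_{w_i}g_i(z^{x,w_i})$ whenever $w_i\ge3$. It belongs to $X\cap\Omega_0$ by Lemma \ref{sheets}(a).

Next, tile $\R^N$ by coordinate boxes with sides $\varepsilon\rho_{w_i}$, where $\varepsilon<1$ is a small constant. Two nodes $x,y$ in one box have the same coordinates of weight at most $2$, so $\xi_l^x(y)=0$ for $w_l\le2$. The triangular form of $\xi^x$ and $\rho_3\le\dots\le\rho_s$ give
\[\Theta:=\max_l|\xi_l^x(y)|/\rho_{w_l}\le1,\qquad|z^{x,j}(y)|\le C\Theta\rho_s/\theta_j=o(1)\Theta .\]
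By Lemma \ref{sheets}(c), at most $C$ combinations of labels occur in the box. If $x$ and $y$ have the same labels, Lemma \ref{sheets}(b) gives $\Theta\le o(1)\Theta$, so $x=y$. Thus each box contains at most $C$ nodes.
\end{proof}

\section{An optimal scheme}\label{sec:scheme}
Fix $x\in X\cap\Omega$, and write $\xi=\xi^x$. We introduce coordinates $v$ as follows. If $w_i\le2$, then $v_i=\xi_i$. If $m=w_i\ge3$, then $v_i$ is the part of $\rho_mF_i$ that is linear in $\xi$, so that
\begin{equation}\label{lin}
\rho_mF_i=v_i+G_i,\qquad|G_i|\le C\rho_m|z^{x,m}|^2 .
\end{equation}
The coefficient of $\xi_l$ in $v_i-\xi_i$ is
\begin{equation}\label{coef}
O(\theta_m)\ \text{ if }w_l=1,\qquad O(\theta_m^2/\rho_m)\ \text{ if }w_l=2,\qquad O(\ell_m)\ \text{ for all }l .
\end{equation}
In particular the linear map $\xi\mapsto v$ is close to the identity. We split $v=(v',v'')$ and $\xi=(\xi',\xi'')$, where $v'=\xi'\in\R^r$. The next lemma provides the stencil points.

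\begin{lemma}\label{nodes}
Let $K\ge1$, and let $k$ be small depending on $K$. Suppose that $2\le j\le s$, that $\bar v_i\in\rho_{w_i}\Z$ for all $i$, and that $|\bar v'|\le K\lambda_j$, $|\bar v''|\le K^2\rho_j$. Then there is a node with $v'=\bar v'$ and
\[|v_i-\bar v_i|\le\varepsilon_{ij}:=\min\{\rho_{w_i},\rho_j^2/\rho_{w_i}\}\qquad\text{for all }i>r .\]
\end{lemma}

\begin{proof}
The condition $v'=\bar v'$ determines $y_1,\dots,y_r\in k\Z$. For $w_i=2$ we choose $y_i\in k^2\Z$ with $|v_i-\bar v_i|\le k^2=\varepsilon_{ij}$. Let the remaining $v_i$ range over the box $|v_i-\bar v_i|\le\varepsilon_{ij}$. Since $\varepsilon_{ij}\le\rho_j$, \eqref{coef} and \eqref{sc1} give $|\xi''|\le C(|v''|+k|v'|)\le C_K\rho_j$ there. Hence, for $m\ge3$,
\[|z^{x,m}|\le C_K\Big(\frac{\lambda_j}{\ell_m}+\frac{\rho_j}{\theta_m}\Big)\le C_K\frac{\rho_j}{\rho_m}\Big(\frac{\theta_m}k+\ell_m\Big).\]
By \eqref{sc2} the first bound is $o(1)$ and the second is $o(\rho_j/\rho_m)$. So these points lie in $\mathcal B_m(x)$, and \eqref{lin} gives $|G_i|\le\varepsilon_{ij}$. By Brouwer's theorem we can solve $v_i=\bar v_i-G_i$ simultaneously for all $i$ with $w_i\ge3$. At the solution every $F_i$ is an integer, so it is a node by Lemma \ref{sheets}(a).
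\end{proof}

We call this node a node of \emph{level} $j$ with \emph{target} $\bar v$.

\begin{proof}[Proof of Theorem \ref{main}(b)]
We drop $\alpha$ and $t$ and evaluate $L$ at $x$.

\emph{1. Moment conditions.} We have $L[v_a]=\beta_a$, $L[v_av_b]=2\bar A_{ab}$ and $L[v_av_bv_c]=0$. Moreover $\nabla\xi_l(x)=0$ for $w_l\ge2$, and $L[\xi_l]=0$ for $w_l\ge3$. For $i,l>r$ and $m=w_i$, \eqref{coef} and \eqref{sc1} therefore give
\begin{equation}\label{targets}
|L[v_i]|\le Ck^2/\rho_m,\qquad|L[v_av_i]|\le C\theta_m,\qquad|L[v_iv_l]|\le Ck^2 .
\end{equation}
By Taylor's formula, $\phi-\phi(x)$ is a combination of $v_a$, $v_av_b$, $v_av_bv_c$, $v_i$ and $v_av_i$, with coefficients $O(\|\phi\|)$, plus a remainder bounded by $C\|\phi\|(|v'|^4+|v''|^2)$ for $|v|\le1$. By the last estimate in \eqref{targets}, $L$ applied to the remainder is $O(k^2\|\phi\|)$. So the truncation error is $O(k^2\|\phi\|)$ provided that
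\begin{gather}
\sum\omega v'=\beta,\qquad\sum\omega v'v'^{\top}=2\bar A,\qquad\sum\omega v_av_bv_c=O(k^2),\label{M1}\\
\sum\omega v_i=L[v_i],\qquad\sum\omega v_av_i=L[v_av_i]\qquad(i>r),\label{M2}\\
\sum\omega\big(|v'|^4+|v''|^2\big)=O(k^2).\label{M3}
\end{gather}

\emph{2. Transversal points.} Let $K$ be a large integer, to be fixed in step 4. Until then, constants $C$ do not depend on $K$. Put $\hat\lambda_j=k\lfloor\lambda_j/k\rfloor\in[\lambda_j/2,\lambda_j]$. For each $i>r$, each $a$, and each pair of signs $\sigma,\tau$, take a node of level $j=w_i$ with target and weight
\[\bar v=\sigma\hat\lambda_je_a+\tau K^2\rho_je_i,\qquad\omega=\frac{k^2}{K\rho_j^2}\big(1+\tau P_i+\sigma\tau P_{ia}\big).\]
The parameters $P=(P_i,P_{ia})$ lie in $[-\frac12,\frac12]$, so $\omega\ge0$. Summing over $\tau$ shows that the moments of $v'$ do not depend on $P$. The odd ones vanish. The second moment is $\varepsilon I$, where
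\[\varepsilon=\sum_{i>r}\frac{4k^2\hat\lambda_{w_i}^2}{K\rho_{w_i}^2}\le\frac{4N}K .\]

\emph{3. Horizontal points.} For $K\ge4N\Lambda$, the matrix $B=2\bar A-\varepsilon I$ has eigenvalues in $[1/\Lambda,2\Lambda]$. As in \cite{MW},
\[B=\sum_{\nu\in\Z^r,\ 0<|\nu|\le C}c_\nu\,\nu\nu^\top,\qquad0\le c_\nu=c_{-\nu}\le C,\qquad c_{\pm e_a}\ge1/C .\]
To see this, write $B-I/(2\Lambda)=\sum_a\eta_a\eta_a^\top$ and round the vectors $\eta_a$ to a fixed, sufficiently fine rational lattice. What remains of $B$ is close to $I/(2\Lambda)$, hence strictly diagonally dominant. It is represented by the vectors $e_a$ and $e_a\pm e_b$.

For each $\nu$ in the sum, take a node of level $2$ with target $(k\nu,0)$ and weight $c_\nu/k^2$. Add $\pm\beta_a/(2k)$ to the weight for $\nu=\pm e_a$. For small $k$ the weights stay non-negative, and \eqref{M1} now holds for every $P$.

\emph{4. Choice of $P$.} Fix $i>r$, and let $m=w_i$. With the targets in place of the nodes, the two sums in \eqref{M2} are
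\[\sum\omega\bar v_i=4rK\frac{k^2}{\rho_m}P_i,\qquad\sum\omega\bar v_a\bar v_i=4K\frac{\hat\lambda_m}{\lambda_m}\theta_mP_{ia}.\]
The stencil has at most $C$ points. One of level $j$ has weight at most $Ck^2/\rho_j^2$ and satisfies $|v'|\le C\lambda_j$. Passing from its target to the node changes the first sum by at most $Ck^2\varepsilon_{ij}/\rho_j^2\le Ck^2/\rho_m$. By \eqref{sc1}, it changes the second by at most
\[C\frac{k^2\lambda_j\varepsilon_{ij}}{\rho_j^2}\le
\begin{cases}Ck^2\lambda_j/\rho_m\le C\theta_m&\text{if }j\le m,\\ C\rho_m/\ell_j\le C\theta_m&\text{if }j>m.\end{cases}\]
In view of \eqref{targets}, the system \eqref{M2} thus has the form $P=K^{-1}\Phi(P)$, where $\Phi$ is affine and bounded by $C$ on the cube $|P|_\infty\le\frac12$. We fix $K$ so large that $K^{-1}\Phi$ maps the cube into itself. A fixed point solves \eqref{M2}.

\emph{5. Conclusion.} With $K$ fixed, a stencil point of level $j$ has $|v'|^4+|v''|^2\le C\rho_j^2$, which gives \eqref{M3}. Its weight is at most $Ck^{-2}$, and its distance from $x$ is at most $C\lambda_j\le CR$. The points do not depend on $\alpha$ or $t$. We have obtained a $(Ck,CR)$-scheme on the grid of Proposition \ref{count}. Carrying out the construction with $(k/C,R/C)$ completes the proof.
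\end{proof}

\end{document}
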